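# What Generative Adversarial Learning Can Match: A Sharp Threshold Beyond Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) with a restricted discriminator may fit only some features of its target. Liu, Bousquet and Chaudhuri introduced adversarial divergences, whose discriminators score one real and one generated point, and gave conditions under which the fitted features are generalized moments. Their results leave two questions. First, can an adversarial divergence match statistics other than moments, and which ones? Second, does every separately convex, lower semicontinuous divergence have the same convergent sequences as some adversarial divergence?

We show that both questions are governed by the constant $3+2\sqrt2$. The standard GAN objectives match only moments. General adversarial divergences with optimal value zero match every continuous real statistic with convex level sets. They also match the minimizer of every convex loss with condition number at most $3+2\sqrt2$, and this bound cannot be raised. In particular, in dimension at least two, the $L^p$ centre can be matched if and only if $4-2\sqrt2\le p\le4+2\sqrt2$. We then construct a family of separately convex metrics that are equivalent to an adversarial divergence for exactly these $p$.

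## 1 Introduction

A GAN [2] trains a generator to make its output distribution $\nu$ hard to tell from a target $\mu$. The choice of discriminators decides which differences between $\mu$ and $\nu$ are penalized. Liu, Bousquet and Chaudhuri [1] studied this choice through *adversarial divergences*, the objectives of the form $\sup_{f\in\mathcal F}\mathbb E_{x\sim\mu,\,y\sim\nu}[f(x,y)]$. They proved that, under structural and differentiability conditions, the minimizers are the distributions sharing certain moments with $\mu$. They also ordered the divergences with a unique minimizer by the strength of their convergence.

It is natural to ask how far these results extend. Many features that one would like synthetic data to preserve are not moments. For example, one may want a model trained on generated data to equal the model trained on real data. Is there an adversarial divergence that vanishes exactly when this happens? Adversarial divergences are convex in each argument, so the statistic to be preserved must have convex level sets. The minimizer of an expected loss always passes this test. The question is whether there is any further obstruction.

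In this work we show that there is one, and we locate it exactly.

We study matching in Section 4. The structural condition of [1] alone, with no differentiability, implies that any matched statistic is a collection of moments. Without that condition, much more can be matched. A discriminator that searches for a parameter at which the real and generated gradients of a loss conflict matches the minimizer of that loss, provided the condition number is at most $3+2\sqrt2$. Our main result is a lower bound at the same constant, against all adversarial divergences. For instance, a divergence that vanishes on all pairs with the same $L^7$ centre must vanish on a whole weak neighbourhood of the uniform distribution on a disc. The $L^6$ centre, in contrast, can be matched exactly.

We turn to convergence in Section 5. Below the threshold we obtain classes in the hierarchy of [1] that contain no standard GAN objective, whatever its discriminators. Above it we obtain separately convex metrics whose convergence no adversarial divergence reproduces.

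## 2 Notations

Throughout, $X$ is a compact metric space and $C(X)$ is the space of continuous real functions on it, with the uniform norm. The set $\mathcal P(X)$ of probability measures carries the weak topology. It is compact and is metrized by the Wasserstein-1 distance $W$.

We abbreviate $\mathbb E_\mu[v]$ to $v(\mu)$ and $\mathbb E_{\mu\otimes\nu}[f]$ to $f(\mu,\nu)$, and use the same notation for signed measures. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$. The condition number of a positive definite matrix is the ratio of its extreme eigenvalues. We put
$$\kappa_*=3+2\sqrt2,\qquad\text{so that}\qquad 1/\kappa_*=3-2\sqrt2 .$$
For $k\ge2$ we put
$$\mathcal D_k=\{\cos\varphi\,e_i+\sin\varphi\,e_j:\ i\ne j,\ \varphi\text{ an odd multiple of }\pi/8\}.$$
This set consists of one regular octagon in each coordinate plane.

## 3 General Framework

**Definition 1 (Adversarial divergence [1]).** A nonempty set $\mathcal F\subseteq C(X^2)$ defines the adversarial divergence
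$$\tau(\mu\|\nu)=\sup_{f\in\mathcal F}f(\mu,\nu)\in\mathbb R\cup\{+\infty\}.$$
The set of minimizers of $\tau(\mu\|\cdot)$ is written $\mathrm{OPT}_{\tau,\mu}$. The divergence is *strict* if this set is $\{\mu\}$ for every $\mu$.

Every such $\tau$ is jointly lower semicontinuous. Moreover, for convex weights $\lambda_j$,
$$\mu\otimes\nu=\sum_j\lambda_j\,\mu_j\otimes\nu_j\quad\Longrightarrow\quad\tau(\mu\|\nu)\le\sum_j\lambda_j\,\tau(\mu_j\|\nu_j).\tag{1}$$
Convexity in each argument is the special case where all $\mu_j$, or all $\nu_j$, coincide. Our lower bound uses the other cases.

**Definition 2 (Normalized and residual divergences).** An adversarial divergence is *normalized* if $\tau\ge0$ and $\tau(\mu\|\mu)=0$ for all $\mu$. It is *residual* if, in addition, $\mathcal F$ can be chosen so that each member has the form
$$f(x,y)=v(x)-v(y)-r(x,y),\qquad v\in C(X),\quad r\ge0 .$$

A divergence satisfying the hypotheses of [1, Theorem 4] becomes residual after adding a constant. Indeed, those hypotheses give $\tau\ge-c$, and applied to point masses they give $r\ge c$. This covers the original GAN, $f$-GAN, MMD-GAN, WGAN and WGAN-GP as treated there. A normalized divergence whose discriminators have the form $u(x)+w(y)$ is also residual, because normalization forces $u+w\le0$.

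**Definition 3 (Matching).** A *statistic* is a map $T$ defined on $\mathcal P(X)$. We say that $\tau$ *matches* $T$ if
$$\mathrm{OPT}_{\tau,\mu}=\{\nu:T(\nu)=T(\mu)\}\quad\text{for every }\mu.$$
We call $T$ *matchable* if some normalized adversarial divergence matches it.

Thus $T$ is matchable when there is an objective that is zero if the two statistics agree and positive otherwise. Our main examples come from training a model.

**Definition 4 (Loss).** A *loss* is a continuous function $L:\mathbb R^k\times X\to\mathbb R$ such that $L(\cdot,x)$ is strictly convex, $g=\nabla_\theta L$ exists and is jointly continuous, and $L(\theta,x)\to\infty$ uniformly in $x$ as $|\theta|\to\infty$. We write $T_L(\mu)$ for the minimizer of $\mathbb E_\mu[L(\theta,\cdot)]$.

With $g(\theta,\mu)=\mathbb E_\mu[g(\theta,\cdot)]$, we have
$$T_L(\mu)=\theta\iff g(\theta,\mu)=0.\tag{2}$$
So the level sets of $T_L$ are cut out by linear equations. The map $T_L$ is bounded and has closed graph, hence is continuous. We will use the following examples.

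(a) *$L^p$ centres.* Here $X\subset\mathbb R^k$, $1<p<\infty$ and $L(\theta,x)=|\theta-x|^p/p$. We write $T_p$ for the statistic. $T_2$ is the mean.

(b) *Radial location estimators.* More generally $L(\theta,x)=\rho(|\theta-x|)$, where $\rho\in C^1[0,\infty)\cap C^2(0,\infty)$, $\rho'(0)=0$ and $\rho''>0$.

(c) *Ridge regression.* Here $X=\{(u,y)\in\mathbb R^k\times\mathbb R:|u|\le1,\ |y|\le1\}$, $\lambda>0$ and
$$L(\theta,(u,y))=\tfrac12(\langle\theta,u\rangle-y)^2+\tfrac\lambda2|\theta|^2 .$$

## 4 Matching Beyond Moments

The moment-matching theorem [1, Theorem 5] assumes a differentiable, nondegenerate parametrization of the discriminators. Could a standard objective match something else, given a sufficiently irregular discriminator class? It cannot.

**Theorem 5.** *If a residual divergence matches a statistic $T$, then there is a set $\mathcal V\subseteq C(X)$ such that $T(\mu)=T(\nu)$ if and only if $\mathbb E_\mu[v]=\mathbb E_\nu[v]$ for all $v\in\mathcal V$.*

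Definition 1 allows other discriminators, such as $-h(x)h(y)$, which tests whether $\mu$ and $\nu$ lie on opposite sides of a hyperplane. For real statistics, tests of this kind achieve everything that convexity permits.

**Theorem 6.** *A continuous statistic $T:\mathcal P(X)\to\mathbb R$ is matchable if and only if its level sets are convex.*

For a loss with several parameters, we let the discriminator look for a point where the two gradients conflict.

**Theorem 7.** *Let $L$ be a loss with $k\ge2$. Suppose that for each $x$, outside a finite set of parameters, $L(\cdot,x)$ is $C^2$ with a positive definite Hessian of condition number at most $3+2\sqrt2$. Then*
$$\tau_L(\mu\|\nu)=\sup_{\theta\in\mathbb R^k}\ \mathbb E_{x\sim\mu,\,y\sim\nu}\big[-\langle\nabla_\theta L(\theta,x),\nabla_\theta L(\theta,y)\rangle\big]$$
*is normalized and matches $T_L$.*

The constant has a geometric meaning. A matrix of condition number $\kappa_*$ turns a vector by at most $45^\circ$. Two expected losses with a common minimizer therefore have gradients at most $90^\circ$ apart. This might seem to be a limitation of the particular objective $\tau_L$. Our main theorem shows that every adversarial divergence shares it.

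**Theorem 8.** *Let $L$ be a loss with $k\ge2$, let $\mu^*\in\mathcal P(X)$, and put $\theta^*=T_L(\mu^*)$. Suppose that the support of $\mu^*$ contains points $x_e$, $e\in\mathcal D_k$, such that $\nabla^2_\theta L$ exists and is jointly continuous near each $(\theta^*,x_e)$, and*
$$\nabla_\theta L(\theta^*,x_e)=c_1e,\qquad\nabla^2_\theta L(\theta^*,x_e)=c_2\big(I+(\kappa-1)ee^{\mathsf T}\big),\tag{3}$$
*where $c_1,c_2,\kappa>0$ and $\kappa\notin[1/\kappa_*,\kappa_*]$. Then $\mu^*$ has a weak neighbourhood $U$ such that, for all $\mu,\nu\in U$, there is a finite convex decomposition*
$$\mu\otimes\nu=\sum_j\lambda_j\,\mu_j\otimes\nu_j\qquad\text{with }T_L(\mu_j)=T_L(\nu_j)\text{ for every }j.\tag{4}$$
*The densities $d\mu_j/d\mu$ and $d\nu_j/d\nu$ can be taken continuous and positive at every $x_e$.*

*Consequently, every normalized adversarial divergence that vanishes whenever $T_L(\mu)=T_L(\nu)$ vanishes on $U\times U$, and $T_L$ is not matchable.*

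The neighbourhood $U$ does not depend on the divergence. The failure is also complete inside $U$: an objective that accepts every generator with the correct statistic accepts every generator near the target.

### 4.1 Example: Location Estimators

**Corollary 9.** *Let $k\ge2$.*

*(i) Let $X\subset\mathbb R^k$ be compact with nonempty interior. The $L^p$ centre is matchable if and only if*
$$4-2\sqrt2\le p\le4+2\sqrt2 .$$
*It is matched by a residual divergence if and only if $p=2$. For $p$ outside the interval, the conclusion of Theorem 8 holds at every $\mu^*$ whose centre is an interior point of its support.*

*(ii) A radial location estimator is matchable on every closed ball of $\mathbb R^k$ if and only if*
$$3-2\sqrt2\le\frac{r\rho''(r)}{\rho'(r)}\le3+2\sqrt2\qquad\text{for all }r>0.$$

The lower inequality in (ii) implies $\rho'(r)\ge\rho'(1)\,r^{3-2\sqrt2}$ for $r\ge1$. Hence robust estimators with bounded $\rho'$, such as the one with $\rho(r)=\sqrt{1+r^2}$, are not matchable on large balls in dimension two or more. In dimension one they are all matchable, by Theorem 6.

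### 4.2 Example: Ridge Regression

**Corollary 10.** *For $k\ge2$, the ridge regression coefficient of example (c) is matchable if and only if $\lambda\ge(\sqrt2-1)/2$.*

### 4.3 The Role of Normalization

If the optimal value may depend on the target, the minimizers are subject only to convexity.

**Proposition 11.** *Every continuous statistic $T:\mathcal P(X)\to\mathbb R^k$ with convex level sets is matched by an adversarial divergence that need not be normalized. Its optimal value can be made zero for every target if the discriminator receives a second, independent real sample.*

So the threshold is specific to normalized objectives that see one real and one generated point. Theorem 8 still constrains unnormalized objectives. By (1) and (4), some mismatched pairs score no worse than a matched pair, so no cutoff on the objective separates matches from mismatches. The next section gives a second consequence that needs no normalization.

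## 5 Convergence

Following [1], call two divergences $\tau_1,\tau_2$ *equivalent* if, for every target $\mu$ and every sequence $(\nu_n)$,
$$\tau_1(\mu\|\nu_n)\to\inf\tau_1(\mu\|\cdot)\iff\tau_2(\mu\|\nu_n)\to\inf\tau_2(\mu\|\cdot).$$
By [1, Theorem 10], the Wasserstein distance lies in the weakest equivalence class of strict adversarial divergences. That proof uses only lower semicontinuity and compactness. One might therefore expect every strict, separately convex, lower semicontinuous divergence to be equivalent to an adversarial one. We test this on a family built from $L^p$ centres.

Let $X$ be uncountable, for example $[0,1]$, and let $O=\mathcal D_2$ be the vertex set of the regular octagon. Then $X$ contains a Cantor set $K$, which we identify with $O^{\mathbb N}$. Extend each map $x\mapsto\delta_{x_j}$ from $K$ to a continuous map $q_j:X\to\mathcal P(O)$. This can be done by Tietze's theorem followed by projection onto the simplex. Put $\mu^{(j)}=\mathbb E_\mu[q_j]$ and
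$$D_p(\mu\|\nu)=\begin{cases}W(\mu,\nu),&\text{if }T_p(\mu^{(j)})=T_p(\nu^{(j)})\text{ for all }j,\\+\infty,&\text{otherwise.}\end{cases}$$
For every $p\in(1,\infty)$, this is a metric with values in $[0,\infty]$. It is jointly lower semicontinuous and convex in each argument, because $T_p$ is continuous with convex level sets.

**Theorem 12.** *Let $X$ be an uncountable compact metric space and let $1<p<\infty$.*

*(i) If $4-2\sqrt2\le p\le4+2\sqrt2$, then $D_p$ is a strict adversarial divergence.*

*(ii) Otherwise $D_p$ is not equivalent to any adversarial divergence, normalized or not.*

*(iii) $D_p$ is equivalent to a residual divergence if and only if $p=2$.*

For example, $D_4$ lies in a class of the hierarchy of [1] that contains no residual divergence, while $D_8$ lies in none of its classes. Table 1 collects the results for this family.

| Exponent | The statistic $T_p$ is | The metric $D_p$ is equivalent to |
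|---|---|---|
| $p=2$ | matched by a residual divergence | a residual divergence |
| $\lvert p-4\rvert\le2\sqrt2$, $p\ne2$ | matchable, but by no residual divergence | an adversarial divergence, but no residual one |
| $\lvert p-4\rvert>2\sqrt2$ | not matchable | no adversarial divergence |

*Table 1: The three regimes.*

## 6 Related Work

The closest work is [1], from which we take adversarial divergences, their minimizer sets, and their equivalence. Zhang et al. [3] relate identifiability to the linear span of the discriminators. Liu and Chaudhuri [4] and Farnia and Tse [5] give dual descriptions of restricted GANs in terms of moments. These papers start from an objective and describe its solutions. We start from the desired solutions and ask whether any objective has them.

Discriminators that couple a real and a generated point appear in relativistic GANs [6] and first order GANs [7]. Both have the residual form. Tong et al. [8] use pairs of samples to stabilize training, and Pilar and Wahlström [9] add penalties on the distributions of selected features. The objective $\tau_L$ resembles gradient matching in dataset condensation [10], which compares real and synthetic gradients along a training path. We know of no earlier result that rules out, for all normalized adversarial divergences, a continuous statistic with convex level sets.

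Several ingredients come from other areas. Theorem 5 reduces to the expected multi-utility theorem of Dubra, Maccheroni and Ok [11]. Separating the level sets of a real statistic by hyperplanes, as in Theorem 6, is standard in utility theory and property elicitation [12, 13]. The angle bound behind Theorem 7 is the Kantorovich inequality; see [14]. The number $3+2\sqrt2$ is also the classical bound on condition numbers that guarantees $AB+BA\succeq0$ [15]. What is new in Theorem 8 is that this matrix threshold constrains arbitrary continuous discriminators. Proposition 11 is an analogue of a result on parametric convex programs [16]. The gap between separate convexity [17] and property (1) parallels the gap between rank-one convexity and polyconvexity [18].

Our results do not classify all vector-valued statistics. The bound in Theorem 7 is the best one that depends only on the condition number, but an ill-conditioned loss can still be matchable, for instance if it is a sum of one-parameter losses. We also do not estimate the size of $U$ in Theorem 8.

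## A Proof of Theorem 5

**Lemma 13.** *Let $\tau$ be residual. Suppose that $\alpha,\alpha',\mu,\nu\in\mathcal P(X)$ satisfy $\alpha\ge\varepsilon\mu$, $\alpha'\ge\varepsilon\nu$ and $\alpha-\alpha'=s(\mu-\nu)$, where $\varepsilon>0$ and $0<s\le\varepsilon^2$. Then $\tau(\alpha\|\alpha')\le s\,\tau(\mu\|\nu)$.*

*Proof.* Since $r\ge0$, we have $r(\alpha,\alpha')\ge\varepsilon^2r(\mu,\nu)\ge s\,r(\mu,\nu)$. Also $v(\alpha)-v(\alpha')=s(v(\mu)-v(\nu))$. Hence $f(\alpha,\alpha')\le s f(\mu,\nu)$ for every $f\in\mathcal F$. ∎

We use the following theorem of [11]. Let $\succeq$ be a reflexive and transitive relation on $\mathcal P(X)$ with closed graph. Suppose that $\mu\succeq\nu$ implies $t\mu+(1-t)\pi\succeq t\nu+(1-t)\pi$ for all $\pi\in\mathcal P(X)$ and $t\in(0,1)$. Then there is $\mathcal V\subseteq C(X)$ such that $\mu\succeq\nu$ if and only if $v(\mu)\ge v(\nu)$ for all $v\in\mathcal V$.

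Write $\mu\sim\nu$ if $\tau(\mu\|\nu)\le0$. This relation is closed. It is an equivalence relation because $\tau$ matches $T$. Given $\mu\sim\nu$, $\pi$ and $t$, put
$$\alpha_\lambda=t\big((1-\lambda)\mu+\lambda\nu\big)+(1-t)\pi .$$
Suppose $\varepsilon\le\lambda<\lambda'\le1-\varepsilon$ and $\lambda'-\lambda\le t\varepsilon^2$. Lemma 13, with $t\varepsilon$ in place of $\varepsilon$ and $s=t(\lambda'-\lambda)$, gives $\alpha_\lambda\sim\alpha_{\lambda'}$. Transitivity gives $\alpha_\varepsilon\sim\alpha_{1-\varepsilon}$, and closedness gives $\alpha_0\sim\alpha_1$. So the quoted theorem applies. Since $\sim$ is symmetric, its inequalities are equalities. ∎

## B Proof of Theorem 6

Necessity holds because $\mathrm{OPT}_{\tau,\mu}$ is convex.

For sufficiency, let $\mathcal F$ consist of all $f\in C(X^2)$ with $\|f\|\le1$ such that $f(\pi,\pi')\le0$ whenever $T(\pi)=T(\pi')$. It contains $0$, so its divergence is normalized and vanishes on matched pairs. It remains to find, given $T(\mu)<T(\nu)$, a symmetric $f\in\mathcal F$ with $f(\mu,\nu)>0$.

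On any segment, $T$ is continuous and its level sets are intervals, so it is monotone. Hence the sets $\{T\le c\}$ and $\{T\ge c\}$ are convex and compact. Fix $T(\mu)<c<c'<T(\nu)$. By uniform continuity there is $\gamma\in(0,1)$ such that
$$T((1-\gamma)\mu+\gamma\pi)\le c,\qquad T((1-\gamma)\nu+\gamma\pi)\ge c'\qquad\text{for all }\pi.\tag{5}$$
Choose $n>\gamma^{-3}$ and $c=c_0<\dots<c_n=c'$. By strict separation there are $h_i\in C(X)$ with $\|h_i\|=1$ such that $h_i(\pi)<0$ when $T(\pi)\le c_{i-1}$, and $h_i(\pi)>0$ when $T(\pi)\ge c_i$.

Fix $i$, and put $A=-h_i(\mu)>0$ and $B=h_i(\nu)>0$. By (5), $-B\le\gamma h_i(\pi)\le A$ for all $\pi$. Taking $\pi=\delta_x$ with $|h_i(x)|=1$ gives $\max(A,B)\ge\gamma$. Taking $\pi=\mu$ and $\pi=\nu$ gives $\min(A,B)\ge\gamma\max(A,B)$. Thus $AB\ge\gamma^3$.

Now let
$$f(x,y)=-\frac1{n+1}\Big(1+\sum_{i=1}^nh_i(x)h_i(y)\Big).$$
If $T(\pi)=T(\pi')$, the common value lies in at most one interval $(c_{i-1},c_i)$. For that $i$ we have $h_i(\pi)h_i(\pi')\ge-1$, and for every other $i$ the product is positive. Hence $f\in\mathcal F$. Finally, $f(\mu,\nu)\ge(n\gamma^3-1)/(n+1)>0$. ∎

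## C Proof of Theorem 7

For $h\ne0$, let
$$\Gamma_h=\{z\in\mathbb R^k:\ \langle z,h\rangle\ge|z||h|/\sqrt2\}.$$
This is a closed convex cone of half-angle $45^\circ$, so any two of its members have nonnegative inner product.

Let $A$ be symmetric with spectrum in $[\ell,\kappa_*\ell]$, where $\ell>0$. Then $(A-\ell I)(\kappa_*\ell I-A)\succeq0$, so
$$(1+\kappa_*)\ell\,\langle Ah,h\rangle\ge|Ah|^2+\kappa_*\ell^2|h|^2\ge2\sqrt{\kappa_*}\,\ell\,|Ah||h| .$$
Since $(1+\kappa_*)^2=8\kappa_*$, this says $Ah\in\Gamma_h$.

Integrating the Hessian along $[\theta,\theta+h]$ gives $g(\theta+h,x)-g(\theta,x)\in\Gamma_h$ whenever that segment avoids the exceptional set. Such $\theta$ are dense because $k\ge2$, so by continuity the inclusion holds for all $\theta$. It is preserved by taking expectations in $x$.

Suppose $T_L(\mu)=T_L(\nu)=\theta$. By (2), both $g(\theta+h,\mu)$ and $g(\theta+h,\nu)$ lie in $\Gamma_h$ for $h\neq0$, and both vanish for $h=0$. Hence $\tau_L(\mu\|\nu)=0$.

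Suppose $T_L(\mu)\ne T_L(\nu)$, and take $\theta=T_L((\mu+\nu)/2)$. Then $g(\theta,\mu)=-g(\theta,\nu)$, and this vector is nonzero by (2). Hence $\tau_L(\mu\|\nu)\ge|g(\theta,\mu)|^2>0$. ∎

## D Proof of Theorem 8

We will repeatedly correct a vector so that it satisfies a perturbed linear constraint. If $G$ and $R$ are matrices with $GR$ invertible, then
$$w-R(GR)^{-1}Gw\ \in\ \ker G.\tag{6}$$
This vector depends continuously on $G$, and equals $w$ when $Gw=0$.

Call a finite family $(J_s)_{s\in S}$ of symmetric invertible $k\times k$ matrices *rigid* if it has the following two properties.

- **(R1)** If $a_s,b_s\in\mathbb R^k$ satisfy $J_sa_{s'}+J_{s'}b_s=0$ for all $s,s'$, then all $a_s$ and $b_s$ vanish.
- **(R2)** If $M\in\mathbb R^{k\times k}$ satisfies $(J_sh)^{\mathsf T}M(J_{s'}h)\ge0$ for all $s,s'$ and all $h\in\mathbb R^k$, then $M=0$.

Rigidity persists under small symmetric perturbations. Indeed, a failure of either property has a witness of norm one, and a limit of witnesses is a witness for the limit family. It is also unaffected by a common positive factor.

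**Lemma 14.** *Let $\kappa>0$ with $\kappa\notin[1/\kappa_*,\kappa_*]$, and let $S=\mathcal D_k\cup\{o\}$. The family given by $A_o=I$ and $A_e=I+(\kappa-1)ee^{\mathsf T}$ is rigid.*

*Proof.* Put $\beta=\kappa-1$.

For (R1), the equations in which $s$ or $s'$ equals $o$ give $b_o=-a_o$, $a_s=A_sa_o$ and $b_s=-A_sa_o$. The remaining equations become
$$0=(A_eA_{e'}-A_{e'}A_e)a_o=\beta^2\langle e,e'\rangle\,(ee'^{\mathsf T}-e'e^{\mathsf T})a_o .$$
Taking $e,e'$ to be adjacent vertices of an octagon shows that $a_o$ is orthogonal to the plane of that octagon. This holds for every coordinate plane. So $a_o=0$, and all the vectors vanish.

For (R2), fix $i\ne j$ and let $e=\cos\varphi\,e_i\pm\sin\varphi\,e_j$. Then
$$A_ee_i=(1+\beta\cos^2\varphi)\,e_i\pm\beta\cos\varphi\sin\varphi\,e_j .$$
These two vectors are positive multiples of $e_i\pm te_j$, in some order, where
$$t=\frac{|\beta|\cos\varphi\sin\varphi}{1+\beta\cos^2\varphi}.$$
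We can choose $\varphi$ so that $t>1$:

- If $\kappa>\kappa_*$, take $\varphi=3\pi/8$. Then $\cos^2\varphi=(2-\sqrt2)/4$ and $\cos\varphi\sin\varphi=\sqrt2/4$. So $t>1$ is equivalent to $\beta>2+2\sqrt2$, which holds.
- If $\kappa<1/\kappa_*$, take $\varphi=\pi/8$. Then $\cos^2\varphi=(2+\sqrt2)/4$ and $\cos\varphi\sin\varphi=\sqrt2/4$. So $t>1$ is equivalent to $-\beta>2\sqrt2-2$, which holds.

The hypothesis of (R2) with $h=e_i$ now gives
$$M_{ii}+\sigma'M_{ij}+\sigma M_{ji}+\sigma\sigma'M_{jj}\ge0\qquad\text{for }\sigma,\sigma'\in\{0,t,-t\}.$$
The pair $(0,0)$ gives $M_{ii}\ge0$. Adding the inequalities for $(t,-t)$ and $(-t,t)$ gives $M_{ii}\ge t^2M_{jj}$. The same statements hold with $i$ and $j$ exchanged. Since $t>1$, we get $M_{ii}=M_{jj}=0$. The pairs $(0,\pm t)$ then give $M_{ij}=0$. ∎

We now prove the theorem in three steps.

**Step 1: a finite family of reweightings.** We have $\sum_ee=0$, and $\sum_eA_e$ is a positive multiple of $I$. Hence there are nonnegative vectors $y^s\in\mathbb R^{\mathcal D_k}$, $s\in S$, with
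$$\sum_ey^s_e\,e=0,\qquad\sum_ey^s_eA_e=A_s .$$
Namely, $y^e$ puts weight $1/2$ on each of $\pm e$, and $y^o$ is a positive constant vector. Add a small positive multiple of $y^o$ to each $y^s$. The vectors become strictly positive, the first identity still holds, and the matrices $\sum_ey^s_eA_e$ still form a rigid family.

Choose nonnegative $\chi_e\in C(X)$, supported in a small ball around $x_e$, with $\chi_e(x_e)>0$ and $\mathbb E_{\mu^*}[\chi_e]=1$. This is possible because $x_e$ is in the support of $\mu^*$. Put
$$g_e(\theta)=\mathbb E_{\mu^*}[\chi_e\,g(\theta,\cdot)].$$
For small balls, $g_e$ is differentiable at $\theta^*$ with a symmetric Jacobian. As the balls shrink, (3) gives $g_e(\theta^*)\to c_1e$ and $Dg_e(\theta^*)\to c_2A_e$.

The vectors $e$ span $\mathbb R^k$, so we may correct each $y^s$ by (6). Once the balls are small enough, the vectors $g_e(\theta^*)$ span $\mathbb R^k$, and there are strictly positive vectors $w^s$ such that
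$$\sum_ew^s_e\,g_e(\theta^*)=0,\qquad\text{and the family }J_s=\sum_ew^s_e\,Dg_e(\theta^*)\text{ is rigid}.$$
Fix these choices.

Choose $\delta>0$ with $\chi_0:=1-\delta\sum_e\chi_e\ge0$. Let $E=\mathbb R^{\{0\}\cup\mathcal D_k}$, and regard $\chi=(\chi_0,(\chi_e))$ as a map from $X$ to $E$. The vector $w^*=(1,\delta,\dots,\delta)$ satisfies $\langle w^*,\chi\rangle\equiv1$. Extend each $w^s$ to $E$ by $w^s_0=0$. Define
$$E_+=\{w\in E:\ w_0\ge0,\ w_e>0\text{ for all }e\},\qquad G_\mu(\theta)w=\mathbb E_\mu\big[\langle w,\chi\rangle\,g(\theta,\cdot)\big],$$
and write $G=G_{\mu^*}$. There is a linear map $R:\mathbb R^k\to\{w\in E:w_0=0\}$ with $G(\theta^*)R=I$.

Call a triple $(w,w',\theta)$ *admissible* if $w,w'\in E_+$, the matrix $G(\theta)R$ is invertible, and $G(\theta)w=G(\theta)w'=0$. Let $\mathcal C$ be the convex cone generated by the matrices $ww'^{\mathsf T}$ of admissible triples. It contains $w^*w^{*\mathsf T}$.

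**Step 2: $w^*w^{*\mathsf T}$ is an interior point of $\mathcal C$.** Suppose not. A supporting hyperplane gives a nonzero bilinear form $B$ on $E$ such that $B(w^*,w^*)=0$ and $B(w,w')\le0$ for every admissible triple. We show that $B=0$.

Let $N=\ker G(\theta^*)$, so that $E=N\oplus R(\mathbb R^k)$. For $w,w'\in N$ and small $\varepsilon,\varepsilon'$ of either sign, the triple $(w^*+\varepsilon w,\,w^*+\varepsilon'w',\,\theta^*)$ is admissible. Taking $\varepsilon'=0$ gives $B(w,w^*)=0$, and taking $\varepsilon=0$ gives $B(w^*,w')=0$. What remains is $\varepsilon\varepsilon'B(w,w')\le0$, so $B$ vanishes on $N\times N$.

Therefore there are linear maps $a,b:N\to\mathbb R^k$ and a matrix $M$ such that
$$B(w+Rz,\,w'+Rz')=\langle z,a(w')\rangle+\langle b(w),z'\rangle-z^{\mathsf T}Mz'\qquad(w,w'\in N).$$

Fix $h\in\mathbb R^k$. For $w\in N\cap E_+$ and small real $t$, put
$$z_w(t)=-\big(G(\theta^*+th)R\big)^{-1}G(\theta^*+th)\,w .$$
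By continuity, $z_w(t)\to0$ as $t\to0$. For the vectors $w^s$, differentiability gives
$$z_{w^s}(t)=-tJ_sh+o(t).$$
By (6), the triple $(w+Rz_w(t),\,w'+Rz_{w'}(t),\,\theta^*+th)$ is admissible for $w,w'\in N\cap E_+$ and small $t$. So for small $t$ of either sign,
$$\langle z_w(t),a(w')\rangle+\langle b(w),z_{w'}(t)\rangle-z_w(t)^{\mathsf T}Mz_{w'}(t)\le0.\tag{7}$$

We apply (7) three times.

1. Take $w=w^s$ and $w'=w^{s'}$. The coefficient of $t$ must vanish for every $h$, so $J_sa(w^{s'})+J_{s'}b(w^s)=0$. By (R1), $a(w^s)=b(w^s)=0$ for all $s$.
2. Take $w=w^o$ and any $w'\in N\cap E_+$. The middle term of (7) is now zero, and the last term is $o(t)$. So $\langle J_oh,a(w')\rangle=0$ for every $h$, and $a(w')=0$. The set $N\cap E_+$ contains a neighbourhood of $w^*$ in $N$, so $a=0$. Exchanging the two arguments gives $b=0$.
3. Take $w=w^s$ and $w'=w^{s'}$ again, divide by $t^2$, and let $t\to0$. This gives $(J_sh)^{\mathsf T}M(J_{s'}h)\ge0$. By (R2), $M=0$.

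Thus $B=0$, a contradiction.

**Step 3: moving the two distributions.** By Step 2, $\mathcal C$ contains a full-dimensional simplex with $w^*w^{*\mathsf T}$ in its interior. Its vertices are nonnegative combinations of the matrices of finitely many admissible triples $(v^j,\tilde v^j,\theta^j)$.

For $\mu$ near $\mu^*$, let $v^j(\mu)$ be the correction (6) of $v^j$ for the matrices $G_\mu(\theta^j)$ and $R$. Define $\tilde v^j(\nu)$ in the same way from $\tilde v^j$ and $G_\nu(\theta^j)$. These vectors are weakly continuous in $\mu$ and $\nu$, and equal $v^j$ and $\tilde v^j$ at $\mu^*$. The corrections do not change coordinate $0$.

Choose $U$ so small that, for all $\mu,\nu\in U$:

- the corrected vectors are defined and lie in $E_+$;
- $\mathbb E_\mu[\chi_e]>0$ for every $e$;
- the simplex built from the corrected vectors, with the same coefficients, still contains $w^*w^{*\mathsf T}$.

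Then
$$w^*w^{*\mathsf T}=\sum_j\ell_j\,v^j(\mu)\,\tilde v^j(\nu)^{\mathsf T}\qquad\text{for some }\ell_j\ge0 .$$
Multiply by $\chi(x)^{\mathsf T}$ on the left and by $\chi(y)$ on the right. With $u_j=\langle v^j(\mu),\chi\rangle$ and $\tilde u_j=\langle\tilde v^j(\nu),\chi\rangle$, we obtain
$$1=\sum_j\ell_j\,u_j(x)\,\tilde u_j(y)\qquad\text{for all }x,y\in X.$$
The functions $u_j$ and $\tilde u_j$ are continuous, nonnegative, and positive at every $x_e$. Also $u_j(\mu)>0$ and $\tilde u_j(\nu)>0$. Put
$$d\mu_j=\frac{u_j\,d\mu}{u_j(\mu)},\qquad d\nu_j=\frac{\tilde u_j\,d\nu}{\tilde u_j(\nu)},\qquad\lambda_j=\ell_j\,u_j(\mu)\,\tilde u_j(\nu).$$
Then $\mu\otimes\nu=\sum_j\lambda_j\,\mu_j\otimes\nu_j$, and comparing total masses gives $\sum_j\lambda_j=1$. By construction $g(\theta^j,\mu_j)=g(\theta^j,\nu_j)=0$. Together with (2), this proves (4).

The statement about normalized divergences follows from (1). Finally, $U$ contains $(1-\varepsilon)\mu^*+\varepsilon\delta_{x_e}$ for small $\varepsilon>0$. Its expected gradient at $\theta^*$ is $\varepsilon c_1e\ne0$. So $T_L$ is not constant on $U$, and it is not matchable. ∎

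## E Proof of Corollaries 9 and 10

The next lemma concerns $L^p$ centres on the octagon $O$. Let $\omega$ be the uniform distribution on $O$. Fix adjacent vertices $e,e'$ and put $\eta=\delta_e+\delta_{-e}-\delta_{e'}-\delta_{-e'}$.

**Lemma 15.** *We have $T_p(\omega+s\eta)=0$ for $|s|\le1/8$. If $p\ne2$, there is a strictly positive $\gamma\in\mathcal P(O)$ such that $T_p(\gamma+s\eta)\ne T_p(\gamma)$ for all small $s\ne0$.*

*Proof.* The first claim follows from central symmetry. The Jacobian of $\theta\mapsto g(\theta,\eta)$ at $0$ is $2(p-2)(ee^{\mathsf T}-e'e'^{\mathsf T})\ne0$. So there are arbitrarily small $\theta$ with $g(\theta,\eta)\ne0$. For such a $\theta$, correcting $\omega$ by (6) and renormalizing gives a strictly positive $\gamma$ with $g(\theta,\gamma)=0$. Then $g(\theta,\gamma+s\eta)=s\,g(\theta,\eta)\ne0$, and (2) applies. ∎

*Proof of Corollary 9.* For a radial loss, at $x=\theta-re$ with $r>0$ and $|e|=1$, we have
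$$\nabla_\theta L=\rho'(r)\,e,\qquad\nabla^2_\theta L=\frac{\rho'(r)}r\Big(I+\Big(\frac{r\rho''(r)}{\rho'(r)}-1\Big)ee^{\mathsf T}\Big).$$
If the inequalities in (ii) hold, Theorem 7 applies on every compact $X$. If they fail at some $r$, Theorem 8 applies to any $\mu^*$ whose support contains the sphere of radius $r$ about $T_L(\mu^*)$. The uniform distribution on a ball of radius $r$ is an example. This proves (ii).

For $\rho(r)=r^p/p$, the ratio $r\rho''/\rho'$ equals $p-1$ at every radius. We may therefore use arbitrarily small spheres, which proves the first and last claims of (i).

The mean is matched by the residual divergence $\sup_{|a|\le1}\mathbb E\langle a,x-y\rangle$. Now let $p\ne2$ and suppose that a residual $\tau$ matches $T_p$. The set $X$ contains a similar copy of $O$. The centre of a planar distribution lies in its plane and commutes with similarities, so Lemma 15 applies to this copy. It gives $\tau(\omega\|\omega+\eta/8)=0$. Lemma 13 then gives $\tau(\gamma\|\gamma+s\eta)=0$ for small $s>0$, which contradicts the choice of $\gamma$. ∎

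*Proof of Corollary 10.* The Hessian is $\lambda I+uu^{\mathsf T}$, whose condition number is at most $1+1/\lambda$. This is at most $\kappa_*$ exactly when $\lambda\ge(\sqrt2-1)/2$, and then Theorem 7 applies.

Otherwise let $\mu^*$ be uniform on $X$, so that $\theta^*=0$. The points $x_e=(e,-1)$ satisfy (3) with $c_1=1$, $c_2=\lambda$ and $\kappa=1+1/\lambda>\kappa_*$. So Theorem 8 applies. ∎

## F Proof of Proposition 11

Let $(v_i)$ be dense in the unit ball of $C(X)$, and put $\Phi(\mu)=(2^{-i}v_i(\mu))_i\in\ell^2$. This map is affine and is a homeomorphism onto its image.

Consider any $\mu_0\in\mathcal P(X)$ and any $h\in C(X)$ with $\|h\|\le1$ such that either $h=0$, or $h(\nu)<0$ whenever $T(\nu)=T(\mu_0)$. By compactness and the continuity of $T$, there is $s>0$ such that
$$\|\Phi(\mu)-\Phi(\mu_0)\|<s\ \text{ and }\ T(\nu)=T(\mu)\quad\Longrightarrow\quad h(\nu)\le0 .$$
For each such pair $(\mu_0,h)$, include in $\mathcal F$ the function
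$$f(x,y)=2\langle\Phi(\mu_0),\Phi(\delta_x)\rangle-\|\Phi(\mu_0)\|^2+s^2h(y).$$
Its expectation is
$$f(\mu,\nu)=\|\Phi(\mu)\|^2-\|\Phi(\mu)-\Phi(\mu_0)\|^2+s^2h(\nu).$$

If $T(\mu)=T(\nu)$, this is at most $\|\Phi(\mu)\|^2$, with equality for $\mu_0=\mu$ and $h=0$. Otherwise take $\mu_0=\mu$, and let $h$ strictly separate $\nu$ from the level set of $\mu$. This gives a larger value. So $\tau$ matches $T$, with optimal value $\|\Phi(\mu)\|^2$.

Given a second real sample $x'$, subtracting $\langle\Phi(\delta_x),\Phi(\delta_{x'})\rangle$ from every $f$ removes exactly this value. ∎

## G Proof of Theorem 12

Write $\Sigma(\mu)=(T_p(\mu^{(j)}))_{j\ge1}$, and let $g$ be the gradient of the $L^p$ loss on $O$.

**Part (i).** Use the discriminators
$$v(x)-v(y)-n\,\big\langle g(\theta,q_j(x)),\,g(\theta,q_j(y))\big\rangle,$$
where $v$ is 1-Lipschitz, $\theta\in\mathbb R^2$, and $n,j\ge1$. By Kantorovich duality their divergence is $W(\mu,\nu)+\sup_{n,j}n\,\tau_L(\mu^{(j)}\|\nu^{(j)})$. By Theorem 7 this equals $D_p$. It is strict because it is a metric.

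**Two consequences of equivalence.** For the other parts, suppose that an adversarial divergence $\tau$ is equivalent to $D_p$. Constant sequences show that $\mathrm{OPT}_{\tau,\mu}=\{\mu\}$. In particular $\tau(\mu\|\mu)$ is finite. We claim that
$$\tau(\mu\|\nu)<\infty\quad\Longrightarrow\quad\Sigma(\mu)=\Sigma(\nu).\tag{8}$$
Indeed, for $\nu_n=\mu+(\nu-\mu)/n$, convexity gives $\tau(\mu\|\nu_n)\to\tau(\mu\|\mu)$. Hence $D_p(\mu\|\nu_n)\to0$, so $\Sigma(\nu_n)=\Sigma(\mu)$ for some $n$. The equations (2) are linear in the measure, so $\Sigma(\nu)=\Sigma(\mu)$.

Next, for each $\mu$ there is a positive integer $m$ such that, for all $\nu$,
$$\Sigma(\nu)=\Sigma(\mu)\ \text{ and }\ W(\mu,\nu)<1/m\quad\Longrightarrow\quad\tau(\mu\|\nu)\le m.\tag{9}$$
Otherwise some sequence would have $D_p\to0$ and $\tau\to\infty$.

We also need a way to change one marginal. Fix a coordinate $j$. For $\mu\in\mathcal P(K)$ and $\alpha\in\mathcal P(O)$, let $\mu[\alpha]$ be the law obtained by drawing from $\mu$ and replacing coordinate $j$ with an independent draw from $\alpha$. This operation is jointly continuous and is affine in $\alpha$. It changes only the $j$-th marginal. Moreover $W(\mu,\mu[\alpha])\le d_j$, where $d_j$ is the largest distance between two points of $K$ that differ only in coordinate $j$. By uniform continuity, $d_j\to0$.

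**Part (ii).** Let $Y_m$ be the set of $\mu\in\mathcal P(K)$ satisfying (9). These sets cover $\mathcal P(K)$. By Baire's theorem, some $Y_m$ is dense in a nonempty open set $V\subseteq\mathcal P(K)$. Fix $\mu_0\in V$. Choose $j$ so large that $d_j<1/m$ and $\mu_0[\alpha]\in V$ for every $\alpha$. Then
$$\hat\tau(\alpha\|\alpha')=\tau\big(\mu_0[\alpha]\,\big\|\,\mu_0[\alpha']\big)$$
is an adversarial divergence over $O$.

We claim that $\hat\tau(\alpha\|\alpha')\le m$ whenever $\alpha,\alpha'$ are strictly positive and have the same centre $\theta$. Take $\mu_n\in Y_m$ converging to $\mu_0[\alpha]$. Then $\theta_n=T_p(\mu_n^{(j)})\to\theta$. The vectors $g(\theta,e)$, $e\in O$, span $\mathbb R^2$. So (6) and renormalization give, for large $n$, distributions $\alpha'_n\to\alpha'$ with $T_p(\alpha'_n)=\theta_n$.

Put $\nu_n=\mu_n[\alpha'_n]$. Then $\Sigma(\nu_n)=\Sigma(\mu_n)$ and $W(\mu_n,\nu_n)<1/m$, so $\tau(\mu_n\|\nu_n)\le m$ by (9). Since $\nu_n\to\mu_0[\alpha']$, joint lower semicontinuity proves the claim.

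Now apply Theorem 8 on $O$, with $\mu^*=\omega$, $x_e=-e$ and $\kappa=p-1$. Choose a strictly positive $\alpha'\in U$ with $T_p(\alpha')\ne T_p(\omega)$. The theorem writes $\omega\otimes\alpha'$ as a convex combination of products of strictly positive distributions with equal centres. By (1) and the claim, $\hat\tau(\omega\|\alpha')\le m$. This contradicts (8).

**Part (iii).** For $p=2$, we have $T_2(\mu^{(j)})=\mathbb E_\mu[\psi_j]$, where $\psi_j(x)$ is the mean of $q_j(x)$. So $D_2$ is the divergence of the discriminators $u(x)-u(y)$ with $u=v+\langle a,\psi_j\rangle$, where $v$ is 1-Lipschitz, $a\in\mathbb R^2$ and $j\ge1$. It is therefore residual.

Let $p\ne2$ and suppose that $\tau$ is residual. Take $j=1$ and any $\mu_0\in\mathcal P(K)$. By Lemma 15 and (9),
$$\tau\big(\mu_0[\omega]\,\big\|\,\mu_0[\omega+s_0\eta]\big)<\infty\qquad\text{for some }s_0>0.$$
The distribution $\gamma$ of Lemma 15 is strictly positive, so Lemma 13 gives
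$$\tau\big(\mu_0[\gamma]\,\big\|\,\mu_0[\gamma+s\eta]\big)<\infty\qquad\text{for small }s>0.$$
The first marginals of these two measures have different centres, which contradicts (8). ∎
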